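# A one-step proof of the error bound for Fast Incremental Expectation Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the general nonasymptotic bound for Fast Incremental EM (FIEM) in curved exponential families. The smoothness assumptions and the coefficients are those of the original statement, and the positive step sizes are arbitrary. The proof applies the descent inequality once, to the objective plus a quadratic penalty. The gradient of the objective is found without differentiating under the integral sign. Like the original proof, ours needs the segments between consecutive iterates to lie in the domain of the M step, and we show that the bound can fail otherwise. The argument extends to E steps with square-integrable errors.

## 1 Introduction

Fitting a latent variable model to $n$ observations leads to the minimization of a regularized average of $n$ losses. The EM algorithm (Dempster et al., 1977) visits every observation at each iteration, which is costly for large $n$. Incremental and online versions (Neal and Hinton, 1998; Cappé and Moulines, 2009) avoid this. FIEM (Karimi et al., 2019) adds to the online update the control variate of SAGA (Defazio et al., 2014).

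This note concerns Theorem 4 of the manuscript *Fast Iterative Expectation Maximization*, cited as [FIEM20], a preliminary version of Fort et al. (2021). All the rates for exact FIEM in that manuscript are deduced from this theorem.

### 1.1 State of the art

**Nonconvex SAGA.** The closest argument is that of Reddi et al. (2016, Lemma 1). They add to the objective a multiple of the mean squared distance to the stored points, and choose the multiples by a backward recursion. We borrow this Lyapunov function and this way of choosing its coefficients. Their lemma treats a gradient field with a constant step size. It estimates the two parts of the Lyapunov function separately, and its variance bound loses a factor 2 and the second sum in (4) below.

Horváth and Richtárik (2018) extend that approach to arbitrary sampling. Li and Richtárik (2020) abstract it into two coupled recursions for unbiased gradient estimators. Zhu et al. (2026) give a short high-probability analysis of SAGA, with steps of order $1/n$ up to logarithms. None of these results gives the bound considered here.

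**FIEM.** Karimi et al. (2019) obtain the complexity $O(n^{2/3}/\varepsilon)$ for one constant step size. The general bound of [FIEM20] rests on four lemmas (3, 10, 11 and 12), on Proposition 13, and on a differentiability theorem for exponential families. Its proof derives a recursion for the distance to the stored points and solves it in terms of the whole past. It then inserts the solution into the summed descent inequality and exchanges two summations.

**The gradient of the objective.** The formula $\dot V=-Bh$ used below is classical (Delyon et al., 1999; Cappé and Moulines, 2009). It is usually derived from Fisher's identity, the first-order condition of the M step and the chain rule. Fort et al. (2021) list Fisher's identity among their assumptions.

### 1.2 Contribution

The proof is simplified in two places.

1. The coefficient $\delta_k$ of the theorem is exactly the second-order coefficient in the descent inequality for the *penalized* objective. One application of that inequality therefore suffices. There is no separate recursion for the distances, nothing to unroll, and no double sum.
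2. The two inequalities behind the monotonicity of EM bound $V(t)-V(s)$ from both sides, and the two bounds agree to first order. This gives $\dot V=-Bh$ with no differentiability theorem for exponential families. The device is the usual one for envelope theorems (see Milgrom and Segal, 2002).

Section 3.2 contains the entire proof and uses no cited result. We state explicitly one condition that [FIEM20] uses tacitly: the segments between consecutive iterates lie in the domain of the M step. Appendix A shows that it cannot be dropped. Section 4, which the main proof does not need, treats inexact E steps.

## 2 Motivation

### 2.1 The problem

We wish to minimize over $\Theta$ the function $F\stackrel{\rm def}{=}n^{-1}\sum_{i=1}^n\mathcal L_i+\mathsf R$, where

$$
\mathcal L_i(\theta)\stackrel{\rm def}{=}-\log\int_{\mathsf Z}w_i(z)\exp\big(\langle s_i(z),\phi(\theta)\rangle-\psi_i(\theta)\big)\,\mu(\mathrm dz).
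$$

**H1.** The set $\Theta\subseteq\mathbb R^d$ is open and $\mu$ is a $\sigma$-finite measure on $\mathsf Z$. The maps $\mathsf R,\psi_i:\Theta\to\mathbb R$, $\phi:\Theta\to\mathbb R^q$, $s_i:\mathsf Z\to\mathbb R^q$ and $w_i:\mathsf Z\to\mathbb R_+$ are measurable. Each $\mathcal L_i$ is finite on $\Theta$.

Thus

$$
p_i(z;\theta)\stackrel{\rm def}{=}w_i(z)\exp\big(\langle s_i(z),\phi(\theta)\rangle-\psi_i(\theta)+\mathcal L_i(\theta)\big)
$$

is a probability density with respect to $\mu$. Put $\overline\psi\stackrel{\rm def}{=}n^{-1}\sum_i\psi_i$.

**H2.** The mean $\bar s_i(\theta)\stackrel{\rm def}{=}\int s_i(z)p_i(z;\theta)\mu(\mathrm dz)$ exists in $\mathbb R^q$ for every $i$ and $\theta$.

**H3.** For each $s$ in an open set $\mathcal S\subseteq\mathbb R^q$, the function $\overline\psi+\mathsf R-\langle s,\phi\rangle$ has a unique minimizer $\mathsf T(s)$ on $\Theta$.

On $\mathcal S$, define

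$$
f_i\stackrel{\rm def}{=}\bar s_i\circ\mathsf T,\qquad f\stackrel{\rm def}{=}\frac1n\sum_{i=1}^nf_i,\qquad h(s)\stackrel{\rm def}{=}f(s)-s,\qquad V\stackrel{\rm def}{=}F\circ\mathsf T .
$$

EM iterates the map $f$, so its fixed points are the zeros of the mean field $h$. A dot denotes a gradient.

### 2.2 The FIEM algorithm

Fix a horizon $K\ge1$, step sizes $\gamma_1,\dots,\gamma_K>0$ and a point $\widehat S^0\in\mathcal S$. Let $I_1,J_1,\dots,I_K,J_K$ be independent and uniform on $\{1,\dots,n\}$. A random starting point independent of these indices is handled by conditioning on it.

Initialize a table by $\mathsf S_{0,i}=f_i(\widehat S^0)$. For $k=0,\dots,K-1$, refresh one entry and then move:

$$
\mathsf S_{k+1,i}=\begin{cases}f_i(\widehat S^k)&\text{if }i=I_{k+1},\\ \mathsf S_{k,i}&\text{otherwise,}\end{cases}\tag{1}
$$

$$
\widehat S^{k+1}=\widehat S^k+\gamma_{k+1}H_{k+1},\qquad H_{k+1}\stackrel{\rm def}{=}f_{J_{k+1}}(\widehat S^k)-\widehat S^k+\frac1n\sum_{i=1}^n\mathsf S_{k+1,i}-\mathsf S_{k+1,J_{k+1}}.\tag{2}
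$$

The error of the table average is

$$
e_k\stackrel{\rm def}{=}f(\widehat S^k)-\frac1n\sum_{i=1}^n\mathsf S_{k+1,i}.
$$

## 3 Error rates for FIEM

### 3.1 A general result

**H4.**

1. The maps $\phi$, $\psi_i$, $\mathsf R$ and $\mathsf T$ are continuously differentiable.
2. For $s\in\mathcal S$, the Jacobian $B(s)$ of $\phi\circ\mathsf T$ is symmetric, with eigenvalues in $[v_{\min},v_{\max}]\subset(0,\infty)$.
3. Each $f_i$ is $L_i$-Lipschitz on $\mathcal S$. We put $L^2\stackrel{\rm def}{=}n^{-1}\sum_iL_i^2$.
4. The map $s\mapsto B(s)h(s)$ is $L_{\dot V}$-Lipschitz on $\mathcal S$.

We also require the path to stay in $\mathcal S$, in the sense that almost surely

$$
[\widehat S^k,\widehat S^{k+1}]\subset\mathcal S\qquad(0\le k<K).\tag{3}
$$

For convex $\mathcal S$, this says only that the iterates belong to $\mathcal S$. It is automatic in the setting of Fort et al. (2021), where $\mathcal S=\mathbb R^q$. The statement in [FIEM20] mentions only the iterates, but the first inequality of its proof (Section 3.4.1 there) uses the segments.

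**Theorem 1** ([FIEM20], Theorem 4). *Assume H1–H4 and (3). For all $\beta_1,\dots,\beta_{K-1}>0$,*

$$
\sum_{k=0}^{K-1}\alpha_k\,\mathbb E\|h(\widehat S^k)\|^2+\sum_{k=0}^{K-1}\delta_k\,\mathbb E\|e_k\|^2\le\mathbb EV(\widehat S^0)-\mathbb EV(\widehat S^K),\tag{4}
$$

*where*

$$
\alpha_k\stackrel{\rm def}{=}\gamma_{k+1}v_{\min}-\frac{L_{\dot V}}2\gamma_{k+1}^2\big(1+L^2\Lambda_k\big),\qquad
\delta_k\stackrel{\rm def}{=}\frac{L_{\dot V}}2\gamma_{k+1}^2\Big(1+\frac{L^2\Lambda_k}{1+\beta_{k+1}^{-1}}\Big),
$$

$$
\Lambda_k\stackrel{\rm def}{=}\Big(1+\frac1{\beta_{k+1}}\Big)\sum_{j=k+1}^{K-1}\gamma_{j+1}^2\prod_{\ell=k+2}^{j}\Big(1-\frac1n+\beta_\ell+\gamma_\ell^2L^2\Big).
$$

*Empty sums are $0$ and empty products are $1$. In particular $\Lambda_{K-1}=0$, and $\beta_K>0$ may be given any value.*

If the $\alpha_k$ are nonnegative and not all zero, dividing (4) by their sum bounds the mean of $\|h\|^2$ at an independent random time with law proportional to $(\alpha_k)$.

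The idea of the proof is to penalize $V$ by the squared distances to the points at which the table entries were computed. The move (2) increases the coefficient of this penalty. The refresh (1) removes, on average, a fraction $1/n$ of the penalty.

### 3.2 Proofs

We use the descent inequality: if $\dot W$ is $M$-Lipschitz on the segment $[s,s+u]$, then integration along the segment gives

$$
\big|W(s+u)-W(s)-\langle\dot W(s),u\rangle\big|\le\tfrac M2\|u\|^2.\tag{5}
$$

We also use $\dot V=-Bh$, which is proved in Section 3.2.2.

#### 3.2.1 Proof of Theorem 1

All the random variables take finitely many values, so all expectations exist.

**The penalized objective.** Let $y_{0,i}=\widehat S^0$. Let $y_{k+1,i}=\widehat S^k$ if $i=I_{k+1}$, and $y_{k+1,i}=y_{k,i}$ otherwise. Then $\mathsf S_{k,i}=f_i(y_{k,i})$. For $0\le k\le K$, set $W_k\stackrel{\rm def}{=}V+c_kQ_k$, where

$$
Q_k(s)\stackrel{\rm def}{=}\frac1n\sum_{i=1}^nL_i^2\|s-y_{k,i}\|^2,\qquad
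c_k\stackrel{\rm def}{=}\frac{L_{\dot V}}2\sum_{j=k}^{K-1}\gamma_{j+1}^2\prod_{\ell=k+1}^{j}\Big(1-\frac1n+\beta_\ell+\gamma_\ell^2L^2\Big).
$$

Fix $k<K$ and write $s=\widehat S^k$. Drop the index $k+1$ from $\gamma,\beta,c,Q,W,H,I,J$ and $y_{k+1,i}$. Since $L_{\dot V}\Lambda_k/2=(1+\beta^{-1})c$, the coefficients of the theorem are

$$
\delta_k=\frac{\gamma^2}2\big(L_{\dot V}+2cL^2\big),\qquad\alpha_k=\gamma v_{\min}-\frac{c\gamma^2L^2}\beta-\delta_k.\tag{6}
$$

Splitting off the term $j=k$ in $c_k$ gives

$$
c_k=\Big(1-\frac1n+\beta\Big)c+\delta_k\ \ge\ \Big(1-\frac1n\Big)\big\{(1+\beta)c+\delta_k\big\}.\tag{7}
$$

**The move.** Let $\mathbb E_J$ denote the average over $J$, with $I$ and all earlier draws fixed. Put $d_i=f_i(s)-\mathsf S_{k+1,i}=f_i(s)-f_i(y_i)$. Then $\mathbb E_Jd_J=e_k$ and $H=h(s)+d_J-e_k$. Hence $\mathbb E_JH=h(s)$ and, by H4-3,

$$
\mathbb E_J\|H\|^2+\|e_k\|^2=\|h(s)\|^2+\mathbb E_J\|d_J\|^2\le\|h(s)\|^2+Q(s).\tag{8}
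$$

The gradient of $W=V+cQ$ is $(L_{\dot V}+2cL^2)$-Lipschitz. By (3), (5) and (6),

$$
\mathbb E_JW(\widehat S^{k+1})\le W(s)+\gamma\langle\dot W(s),h(s)\rangle+\delta_k\,\mathbb E_J\|H\|^2.\tag{9}
$$

For the middle term, use $\dot V=-Bh$, H4-2, and $2\langle s-y_i,\gamma h(s)\rangle\le\beta\|s-y_i\|^2+\gamma^2\|h(s)\|^2/\beta$:

$$
\gamma\langle\dot W(s),h(s)\rangle\le-\Big(\gamma v_{\min}-\frac{c\gamma^2L^2}\beta\Big)\|h(s)\|^2+c\beta\,Q(s).\tag{10}
$$

Inserting (8) and (10) into (9) yields

$$
\mathbb E_JW(\widehat S^{k+1})+\alpha_k\|h(s)\|^2+\delta_k\|e_k\|^2\le V(s)+\big\{(1+\beta)c+\delta_k\big\}\,Q(s).\tag{11}
$$

**The refresh.** The sum $Q(s)=Q_{k+1}(\widehat S^k)$ is the sum $Q_k(\widehat S^k)$ with its $I$-th term deleted. As $I$ is uniform and independent of the earlier draws, $\mathbb EQ(s)=(1-1/n)\,\mathbb EQ_k(\widehat S^k)$. Taking expectations in (11) and using (7), we get

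$$
\alpha_k\,\mathbb E\|h(\widehat S^k)\|^2+\delta_k\,\mathbb E\|e_k\|^2\le\mathbb EW_k(\widehat S^k)-\mathbb EW_{k+1}(\widehat S^{k+1}).
$$

Sum over $k$. Since $W_0(\widehat S^0)=V(\widehat S^0)$ and $W_K\ge V$, this proves (4). $\square$

**Remark.** The proof works for any nonnegative $c_0,\dots,c_K$ such that $c_k$ is at least the right-hand side of (7), with $\alpha_k,\delta_k$ defined by (6). Taking $c_K=0$ and each $c_k$ equal to that right-hand side gives inequality (21) of [FIEM20]. That inequality has smaller $\Lambda_k$ than the stated theorem, hence larger $\alpha_k$ but smaller $\delta_k$. The argument above proves both versions.

#### 3.2.2 Auxiliary result

**Lemma 2.** *Under H1–H4, $V$ is differentiable on $\mathcal S$ and $\dot V=-Bh$.*

*Proof.* Let $s,t\in\mathcal S$, $\theta=\mathsf T(s)$, $\theta'=\mathsf T(t)$ and $D=\phi(\theta')-\phi(\theta)$. By the definition of $p_i$ and Jensen's inequality,

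$$
\mathcal L_i(\theta')-\mathcal L_i(\theta)-\psi_i(\theta')+\psi_i(\theta)=-\log\int e^{\langle s_i(z),D\rangle}p_i(z;\theta)\,\mu(\mathrm dz)\le-\langle f_i(s),D\rangle .
$$

The minimality of $\theta'$ gives $(\overline\psi+\mathsf R)(\theta')-(\overline\psi+\mathsf R)(\theta)\le\langle t,D\rangle$. Averaging the first inequality over $i$ and adding the second gives the upper bound in

$$
\langle s-f(t),D\rangle\le V(t)-V(s)\le\langle t-f(s),D\rangle .
$$

The lower bound follows by exchanging $s$ and $t$. As $t\to s$, we have $D=B(s)(t-s)+o(\|t-s\|)$, and both $s-f(t)$ and $t-f(s)$ tend to $-h(s)$. Since $B(s)$ is symmetric, both bounds equal $-\langle B(s)h(s),t-s\rangle+o(\|t-s\|)$. $\square$

## 4 Perturbed FIEM

### 4.1 Description of the algorithm

Suppose now that the $f_i$ are evaluated inexactly, as in Section 4 of [FIEM20]. There are three sources of error, all assumed square integrable:

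- the initial table is arbitrary;
- the refreshed entry in (1) is $f_{I_{k+1}}(\widehat S^k)+\eta^{(1)}_{k+1}$;
- the move is $\widehat S^{k+1}=\widehat S^k+\gamma_{k+1}(H_{k+1}+\eta^{(2)}_{k+1})$.

Here $H_{k+1}$ and $e_k$ are computed from the perturbed table.

Let $\mathcal F_k$ be generated by the initial table and the first $k$ iterations. Adjoin $(I_{k+1},\eta^{(1)}_{k+1})$ to obtain $\mathcal F_{k+1/2}$, and then $J_{k+1}$ to obtain $\mathcal F_{k+3/4}$. The uniform indices $I_{k+1}$ and $J_{k+1}$ are independent of $\mathcal F_k$ and $\mathcal F_{k+1/2}$ respectively. Define

$$
b_k\stackrel{\rm def}{=}\mathbb E[\eta^{(2)}_{k+1}\mid\mathcal F_{k+1/2}],\qquad b'_k\stackrel{\rm def}{=}\mathbb E[\eta^{(2)}_{k+1}\mid\mathcal F_{k+3/4}],
$$

$$
t_0\stackrel{\rm def}{=}\frac1n\sum_{i=1}^n\mathbb E\|\mathsf S_{0,i}-f_i(\widehat S^0)\|^2,\qquad t_{k+1}\stackrel{\rm def}{=}\Big(1-\frac1n\Big)t_k+\frac1n\mathbb E\|\eta^{(1)}_{k+1}\|^2 .
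$$

Choose $\nu,\bar\nu\in\{0,1\}$. The value $\nu=0$ is allowed only if every $b'_k$ vanishes, and $\bar\nu=0$ only if every $t_k$ vanishes.

### 4.2 A general result

**Theorem 3.** *Consider the algorithm of Section 4.1, with square-integrable errors, and assume H1–H4 and (3). Given $\beta_0,\dots,\beta_K>0$ and $c_0,\dots,c_K\ge0$, set*

$$
\rho_k\stackrel{\rm def}{=}\frac{\gamma_{k+1}^2}2\big(L_{\dot V}+2c_{k+1}L^2\big),\qquad\tau_k\stackrel{\rm def}{=}\frac{c_{k+1}\gamma_{k+1}^2L^2}{\beta_{k+1}},
$$

$$
\delta_k\stackrel{\rm def}{=}(1+\nu)\rho_k,\qquad\alpha_k\stackrel{\rm def}{=}\gamma_{k+1}\big(v_{\min}-\nu\beta_0v_{\max}^2\big)-(1+\nu)\tau_k-\delta_k .
$$

*Suppose that, for $0\le k<K$,*

$$
c_k\ge\Big(1-\frac1n\Big)\big\{(1+\beta_{k+1})c_{k+1}+(1+\bar\nu)\delta_k\big\}.\tag{12}
$$

*Then (4) holds with these $\alpha_k,\delta_k$ and with $\sum_{k=0}^{K-1}r_k$ added to its right-hand side, where*

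$$
r_k\stackrel{\rm def}{=}2\delta_kt_{k+1}+\rho_k\,\mathbb E\big[\|\eta^{(2)}_{k+1}\|^2+\|b'_k\|^2\big]+\Big(\frac{\gamma_{k+1}}{4\beta_0}+2\tau_k\Big)\mathbb E\|b_k\|^2 .
$$

To compare with [FIEM20], take $c_K=0$ and equality in (12). With $\kappa=(1+\nu)(1+\bar\nu)$, this gives

$$
c_k=\frac{\kappa L_{\dot V}}2\sum_{j=k}^{K-1}\gamma_{j+1}^2\Big(1-\frac1n\Big)^{j-k+1}\prod_{\ell=k+1}^{j}\big(1+\beta_\ell+\kappa L^2\gamma_\ell^2\big).
$$

The numbers $\alpha_k$, $\delta_k$, $2\delta_k/n$, $\rho_k$, $2\tau_k$ and $nt_k$ are then those called $\widetilde\alpha_k$, $\widetilde\delta_{k+1}$, $\widetilde\beta^{(1)}_{k+1}$, $\widetilde\beta^{(2)}_{k+1}$, $\widetilde\beta^{(3)}_{k+1}$ and $\mathcal E^{(1)}_k$ in Section 4.6 of [FIEM20]. Under the identity $b_k=\mathbb E[\eta^{(2)}_{k+1}\mid\mathcal F_k]$, which is used there, Theorem 3 implies the final inequality in the proof of their Theorem 16.

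The printed statement of that theorem has a different $\delta_k$ from its proof: it omits a factor $L^2$ and uses an enlarged $\Lambda_k$. We do not claim that variant.

### 4.3 Proof of Theorem 3

By H4-3 and induction, the iterates and the table are square integrable. Then (5) shows that each $V(\widehat S^k)$ is integrable.

Keep the notation of Section 3.2.1, with the new $c_k$ and with $d_i=f_i(s)-\mathsf S_{k+1,i}$. Write $\eta=\eta^{(2)}_{k+1}$. The descent inequality (9) becomes

$$
\mathbb EW(\widehat S^{k+1})\le\mathbb EW(s)+\gamma\,\mathbb E\langle\dot W(s),h(s)+b_k\rangle+\rho_k\,\mathbb E\|H+\eta\|^2.\tag{13}
$$

**The second-order term.** Averaging over the refreshed index shows, by induction, that $t_k=n^{-1}\sum_i\mathbb E\|\mathsf S_{k,i}-f_i(y_{k,i})\|^2$. Splitting $d_i$ at $f_i(y_i)$ therefore gives

$$
\mathbb E\|d_J\|^2\le(1+\bar\nu)\,\mathbb EQ(s)+2t_{k+1}.
$$

Since $H$ is $\mathcal F_{k+3/4}$-measurable,

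$$
2\,\mathbb E\langle H,\eta\rangle=2\,\mathbb E\langle H,b'_k\rangle\le\nu\,\mathbb E\|H\|^2+\mathbb E\|b'_k\|^2.
$$

The equality in (8) still holds, so

$$
\rho_k\mathbb E\|H+\eta\|^2\le\delta_k\,\mathbb E\big[\|h(s)\|^2-\|e_k\|^2+(1+\bar\nu)Q(s)+2t_{k+1}\big]+\rho_k\,\mathbb E\big[\|\eta\|^2+\|b'_k\|^2\big].
$$

**The first-order term.** If $\nu=0$, then $b_k=0$. For either value of $\nu$ we thus have

$$
\langle\dot V(s),b_k\rangle\le\nu\beta_0v_{\max}^2\|h(s)\|^2+\frac{\|b_k\|^2}{4\beta_0},\qquad\|h(s)+b_k\|^2\le(1+\nu)\|h(s)\|^2+2\|b_k\|^2 .
$$

As in (10), $c\gamma\langle\dot Q(s),h(s)+b_k\rangle\le c\beta Q(s)+\tau_k\|h(s)+b_k\|^2$. Hence

$$
\gamma\langle\dot W(s),h(s)+b_k\rangle\le-(\alpha_k+\delta_k)\|h(s)\|^2+c\beta Q(s)+\Big(\frac\gamma{4\beta_0}+2\tau_k\Big)\|b_k\|^2 .
$$

**Conclusion.** Inserting both bounds into (13) gives

$$
\mathbb E\big[W(\widehat S^{k+1})+\alpha_k\|h(s)\|^2+\delta_k\|e_k\|^2\big]\le\mathbb EV(s)+\big\{(1+\beta)c+(1+\bar\nu)\delta_k\big\}\,\mathbb EQ(s)+r_k .
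$$

We still have $\mathbb EQ(s)=(1-1/n)\,\mathbb EQ_k(\widehat S^k)$. By (12), the right-hand side is at most $\mathbb EW_k(\widehat S^k)+r_k$. Summing over $k$ as before proves the theorem. $\square$

## A On the set $\mathcal S$

The following example shows that Theorem 1 is false if (3) is replaced by the condition that the iterates lie in $\mathcal S$.

Let $g:\mathbb R\to(0,1]$ be continuous, equal to $1$ outside $(1/3,2/3)$, and not identically $1$. Take $n=q=1$, $\Theta=\mathbb R$, $\mu$ a Dirac mass, $w_1=1$, $s_1=0$, $\mathsf R=0$, and

$$
\phi(\theta)=\int_0^\theta g(u)\,\mathrm du,\qquad\psi_1(\theta)=\int_0^\theta u\,g(u)\,\mathrm du,\qquad\mathcal S=\mathbb R\setminus[1/3,2/3].
$$

The derivative of $\psi_1-s\phi$ is $(\theta-s)g(\theta)$, so $\mathsf T(s)=s$. On $\mathcal S$ we have $f=0$, $h(s)=-s$, $B=1$ and $V=\psi_1$. Thus H1–H4 hold with $v_{\min}=v_{\max}=L_{\dot V}=1$. The set $\mathcal S$ also contains the convex hull of $\bar s_1(\Theta)=\{0\}$, as [FIEM20] additionally requires.

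Take $K=1$, $\gamma_1=1$ and $\widehat S^0=1$. Then $\widehat S^1=0\in\mathcal S$ and $e_0=0$. The left-hand side of (4) is $1/2$, while the right-hand side is $\int_0^1u\,g(u)\,\mathrm du<1/2$.

## References

[FIEM20] *Fast Iterative Expectation Maximization*. Manuscript, March 19, 2020.

Cappé, O. and Moulines, E. (2009). On-line expectation–maximization algorithm for latent data models. *J. R. Stat. Soc. B*, 71(3):593–613.

Defazio, A., Bach, F., and Lacoste-Julien, S. (2014). SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *Advances in Neural Information Processing Systems 27*, 1646–1654.

Delyon, B., Lavielle, M., and Moulines, E. (1999). Convergence of a stochastic approximation version of the EM algorithm. *Ann. Statist.*, 27(1):94–128.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B*, 39(1):1–38.

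Fort, G., Gach, P., and Moulines, E. (2021). Fast incremental expectation maximization for finite-sum optimization: nonasymptotic convergence. *Statistics and Computing*. arXiv:2012.14670.

Horváth, S. and Richtárik, P. (2018). Nonconvex variance reduced optimization with arbitrary sampling. arXiv:1809.04146.

Karimi, B., Wai, H.-T., Moulines, E., and Lavielle, M. (2019). On the global convergence of (fast) incremental expectation maximization methods. *Advances in Neural Information Processing Systems 32*, 2837–2847.

Li, Z. and Richtárik, P. (2020). A unified analysis of stochastic gradient methods for nonconvex federated optimization. arXiv:2006.07013.

Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601.

Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 355–368. Springer.

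Reddi, S. J., Sra, S., Póczos, B., and Smola, A. (2016). Fast incremental method for nonconvex optimization. arXiv:1603.06159.

Zhu, F., Heath Jr., R. W., and Mitra, A. (2026). A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304.
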